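# Optimal closedness conditions for zero duality gap in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein, Burachik and Yao proved that a sum of $m$ closed convex functions has stable zero duality gap exactly when, for some $K$, the closure of the sum of their $\varepsilon$-subdifferentials always lies in the sum of their $K\varepsilon$-subdifferentials. They obtained $K=m+1$; the case $K=1$ is the Bertsekas constraint qualification. We determine all admissible constants, for every $m$ and every dimension of the space and of the feasible set. We also show that $K$ can be taken arbitrarily close to $1$ if and only if the gap stays zero when the summands are dilated independently. This holds under a relative continuity assumption which is automatic in finite dimensions and cannot be dropped in Hilbert space. The characterizations allow compositions with linear operators, and the results answer the three questions posed by those authors.

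**2020 Mathematics Subject Classification:** Primary 49J52, 49N15; Secondary 90C25, 90C46.

**Keywords:** Bertsekas constraint qualification, closed epigraph condition, dilation, $\varepsilon$-subdifferential, infimal convolution, zero duality gap.

## 1 Introduction

A convex program and its Fenchel dual can have different optimal values, and closedness conditions on the dual data are a standard way to exclude this. Let $f_1,\dots,f_m$ be proper lower semicontinuous convex functions on a separated locally convex space $X$, with $D:=\bigcap_i\operatorname{dom}f_i\neq\varnothing$. For $p\in X^*$ consider

$$(P)\quad \inf_{x\in X}\Big\{\sum_i f_i(x)-\langle x,p\rangle\Big\},\qquad\qquad (D)\quad \sup_{p_1+\dots+p_m=p}\ -\sum_i f_i^*(p_i).$$

The two values agree for every $p$ precisely when

$$\Big(\sum_i f_i\Big)^*=f_1^*\Box\cdots\Box f_m^*. \tag{Z}$$

Bertsekas [1] derived zero duality gap in extended monotropic programming from the closedness of sums of $\varepsilon$-subdifferentials. Boţ and Csetnek [4] corrected and extended his result, and Burachik and Majeed [8] treated cone constraints. A different sufficient condition, due to Burachik and Jeyakumar [7], is the *closed epigraph condition*: $\sum_i\operatorname{epi}f_i^*$ is weak$^*$ closed.

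Borwein, Burachik and Yao [2, Theorem 3.2] unified these results by showing that (Z) holds if and only if, for some $K>0$,

$$\overline{\sum_i\partial_\varepsilon f_i(x)}^{\,w^*}\subseteq\sum_i\partial_{K\varepsilon}f_i(x)\qquad\text{for all }x\in D,\ \varepsilon>0. \tag{$C_K$}$$

Their proof gives $K=m+1$. Condition $(C_1)$ is the *Bertsekas constraint qualification*. They asked whether the closed epigraph condition implies $(C_1)$, whether $(C_1)$ differs strictly from (Z), and how their results extend to $f+g\circ A$.

Later work characterized zero duality gap by $\varepsilon$-subdifferentials in wider settings: abstract convexity [6], including composite problems [13], and robust problems and sums without convexity [9, 10]. To our knowledge, the optimal constant, the meaning of constants close to $1$, and the first two questions have remained open.

We study the constant through dilations. Given $x\in D$ and $\lambda_i>0$, replace $f_i$ by

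$$u\mapsto\lambda_i\big(f_i(x+u/\lambda_i)-f_i(x)\big).$$

For $1\le\rho\le\infty$, let $(Z_\rho)$ mean that (Z) holds for all such dilated families with $\max_i\lambda_i\le\rho\min_i\lambda_i$. Thus $(Z_1)$ is (Z). We prove the following.

* $(Z_\rho)$ implies $(C_K)$ for every $K>1+(m-1)/\rho$, and this range is optimal (Theorem 3.4 and Example 3.8).
* Under a relative continuity assumption, which always holds in finite dimensions,
$$(C_K)\text{ for every }K>1\quad\Longleftrightarrow\quad(Z_\infty)$$
(Theorem 3.6). Under that assumption the Bertsekas constraint qualification therefore has a strictly stronger consequence than (Z).
* For $m\ge2$, the constants $K\ge1$ guaranteed by (Z) form exactly one of the intervals $[1,\infty[$, $]1,\infty[$, $]m,\infty[$, according to $\dim D$ and $\dim X$ (Theorem 3.10).

Section 2 fixes notation and recalls the facts we use. Section 3 contains the theorems and the examples showing their sharpness. Section 4 answers the questions of [2] and returns to monotropic programming. Section 5 concludes.

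## 2 Preliminaries

Throughout, $X,Y_1,\dots,Y_m$ are real separated locally convex spaces. Dual spaces carry the weak$^*$ topology, to which all closures in $X^*$ refer. Our notation for conjugates, $\varepsilon$-subdifferentials, indicator functions $\iota_C$ and infimal convolutions is standard [14]. We write $\overline\varphi$ for the lower semicontinuous hull of $\varphi$, and $\mathbf 1=(1,\dots,1)$. Inequalities in $\mathbb R^m$ are coordinatewise.

A *family* consists of continuous linear maps $A_i:X\to Y_i$ and functions $f_i:Y_i\to\,]-\infty,+\infty]$, each having a continuous affine minorant. We put

$$g_i:=f_i\circ A_i,\qquad f:=\sum_i g_i,\qquad D:=\operatorname{dom}f,$$

and always assume $D\neq\varnothing$. The family is *closed convex* if every $f_i$ is lower semicontinuous and convex. It is *plain* if $Y_i=X$ and $A_i=\mathrm{Id}$ for all $i$. Define

$$h_i(p):=\inf\{f_i^*(y^*)\mid A_i^*y^*=p\},\qquad h:=h_1\Box\cdots\Box h_m .$$

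These functions are proper and convex, and

$$h_i\ge g_i^*,\qquad h\ge f^*,\qquad h_i^*=f_i^{**}\circ A_i,\qquad h^*=\sum_i f_i^{**}\circ A_i. \tag{1}$$

For $x\in D$ and $a\in\mathbb R^m_+$ let

$$S_a(x):=\sum_iA_i^*\partial_{a_i}f_i(A_ix),\qquad S_\varepsilon(x):=S_{\varepsilon\mathbf 1}(x).$$

From now on (Z) means $h=f^*$, and $(C_K)$ means $\overline{S_\varepsilon(x)}\subseteq S_{K\varepsilon}(x)$ for all $x\in D$ and $\varepsilon>0$. For plain families these are the conditions of the introduction.

For $x\in D$ set

$$h_i^x:=h_i+g_i(x)-\langle x,\cdot\rangle\ge0,\qquad h^x:=h_1^x\Box\cdots\Box h_m^x=h+f(x)-\langle x,\cdot\rangle .$$

The description of $\varepsilon$-subgradients by conjugates gives

$$\{h_i^x<\varepsilon\}\subseteq A_i^*\partial_\varepsilon f_i(A_ix)\subseteq\{h_i^x\le\varepsilon\}. \tag{2}$$

For plain families the second inclusion is an equality.

**Fact 2.1** (See [14, Theorem 2.3.4].) If $\varphi$ is proper and convex and has a continuous affine minorant, then $\overline\varphi=\varphi^{**}$.

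**Fact 2.2** (See [14, Theorem 2.4.11].) If $\varphi$ is proper, lower semicontinuous and convex, $y\in\operatorname{dom}\varphi$ and $\varepsilon>0$, then $\partial_\varepsilon\varphi(y)\ne\varnothing$ and, for every $v$,

$$\sup\langle v,\partial_\varepsilon\varphi(y)\rangle=\inf_{\tau>0}\frac{\varphi(y+\tau v)-\varphi(y)+\varepsilon}{\tau}.$$

**Fact 2.3** (See [2, Lemma 4.1 and Corollary 4.3].) Let $\varphi_1,\dots,\varphi_m$ be proper convex functions on a separated locally convex space, finite and continuous at a common point. Then $(\sum_i\varphi_i)^*=\varphi_1^*\Box\cdots\Box\varphi_m^*$, with the infimum attained. Moreover, $\sum_i\partial_\varepsilon\varphi_i(x)$ is closed for all $\varepsilon\geq0$ and $x\in\bigcap_i\operatorname{dom}\varphi_i$.

**Fact 2.4** (See [2, Proposition 3.11].) A plain closed convex family satisfies the closed epigraph condition if and only if (Z) holds and the infimum defining $h$ is always attained.

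For a closed convex family, $x\in D$ and $\lambda\in\mathbb R^m_{++}$, the *dilated family* consists of the same operators and the functions $v\mapsto\lambda_i\big(f_i(A_ix+v/\lambda_i)-f_i(A_ix)\big)$. The roles of $f$ and $h$ are then played by

$$G^x_\lambda(u):=\sum_i\lambda_i\big(g_i(x+u/\lambda_i)-g_i(x)\big),\qquad H^x_\lambda:=(\lambda_1h_1^x)\Box\cdots\Box(\lambda_mh_m^x).$$

By (1) and Fact 2.1, $(G_\lambda^x)^*=\overline{H_\lambda^x}$. Hence $(Z_\rho)$ says that $H^x_\lambda$ is lower semicontinuous whenever $x\in D$ and $\lambda_{\max}\le\rho\lambda_{\min}$.

## 3 Our main results

We begin with a quantitative form of [2, Theorem 3.2] for arbitrary families. Define

$$\gamma:=\sup_{p\in\operatorname{dom}f^*}\big(h(p)-f^*(p)\big),\qquad \omega(\varepsilon):=\inf\{\delta>0\mid \overline{S_\varepsilon(x)}\subseteq S_\delta(x)\text{ for all }x\in D\},$$

both in $[0,+\infty]$. Condition (Z) is equivalent to $\gamma=0$. We also use the condition

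$$f^{**}=\sum_if_i^{**}\circ A_i, \tag{3}$$

which holds for every closed convex family.

**Theorem 3.1** *For every family and every $\varepsilon>0$ we have $\omega(\varepsilon)\le m\varepsilon+\gamma$. If (3) holds, then also $\gamma\le m\,\omega(\varepsilon)$. Moreover, the following are equivalent.*

1. *(Z) holds.*
2. *(3) holds, and $(C_K)$ holds for every $K>m$.*
3. *(3) holds, and $\inf_{\varepsilon>0}\omega(\varepsilon)=0$.*
4. *(3) holds, and $h$ is lower semicontinuous.*
5. *For all $x\in D$ and $\varepsilon\ge0$,*
$$\partial_\varepsilon f(x)=\bigcap_{\eta>0}\ \bigcup_{a\ge0,\ \sum a_i=\varepsilon+\eta}S_a(x).$$

*Proof.* Let $p\in\overline{S_\varepsilon(x)}$. The closed set $\partial_{m\varepsilon}f(x)$ contains $S_\varepsilon(x)$, hence $p$. Thus $h^x(p)\le m\varepsilon+\gamma$. If $\delta>m\varepsilon+\gamma$, there is a decomposition $p=\sum p_i$ with $\sum h_i^x(p_i)<\delta$. Every term is nonnegative, so $p\in S_\delta(x)$ by (2). This proves the first inequality.

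Assume (3). By (1) and Fact 2.1, $\overline h=f^*$. Let $p\in\operatorname{dom}f^*$ and $\delta>\omega(\varepsilon)$. Choose $x\in D$ with $f(x)+f^*(p)-\langle x,p\rangle<\varepsilon$, that is, $\overline{h^x}(p)<\varepsilon$. By (2),

$$p\in\overline{\{h^x<\varepsilon\}}\subseteq\overline{S_\varepsilon(x)}\subseteq S_\delta(x).$$

Hence $h(p)-f^*(p)\le h^x(p)\le m\delta$. This proves the second inequality.

Conjugating (Z) gives (3). The two inequalities now give the equivalence of the first three statements, and $\overline h=f^*$ gives their equivalence with the fourth. By (2), the right side in the fifth statement is $\{h^x\le\varepsilon\}$. The left side is $\{f^*+f(x)-\langle x,\cdot\rangle\le\varepsilon\}$. These sets agree for all $\varepsilon\ge0$ exactly when $h=f^*$. ∎

**Remark 3.2** The hypotheses of [2, Theorem 3.2] imply that each $\overline{f_i}$ is proper and that $\sum\overline{f_i}=\sum f_i$, as shown in its proof. They therefore imply (3), so Theorem 3.1 contains that theorem. The argument above refines those of [2, 4]. Hull conditions like (3) appear in [4, 11], and versions of the fifth characterization appear in [5, 9, 10]. Our main contribution is what follows.

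The next lemma connects the constant with dilations.

**Lemma 3.3** *Consider a closed convex family. Let $x\in D$, $a,b\in\mathbb R^m_{++}$ and $p\in\overline{S_a(x)}\setminus S_b(x)$. Then there is $\mu\in\mathbb R^m_+$ with $\sum\mu_i=1$ such that*

$$\mu\cdot b\le\lambda\cdot a$$

*for every $\lambda\in\mathbb R^m_{++}$ with $\lambda\ge\mu$ for which $H_\lambda^x$ is lower semicontinuous.*

*Proof.* Let $V$ be the set of $c\in\mathbb R^m$ for which some decomposition $p=\sum p_i$ satisfies $h_i^x(p_i)\le c_i$ for all $i$. This is a convex subset of $\mathbb R^m_+$. By (2) it misses the open convex set $\{c\mid c_i<b_i\text{ for all }i\}$.

Separation gives $\mu\ge0$ with $\sum\mu_i=1$ and $\mu\cdot c\ge\mu\cdot b$ on $V$. If $V$ is empty, any such $\mu$ will do. For $\lambda\ge\mu$ we obtain

$$H_\lambda^x(p)=\inf_{c\in V}\lambda\cdot c\ge\mu\cdot b.$$

On the other hand, $H^x_\lambda\le\lambda\cdot a$ on $S_a(x)$. If $H_\lambda^x$ is lower semicontinuous, this bound also holds at $p$. ∎

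**Theorem 3.4** *Let $1\le\rho<\infty$. A closed convex family satisfying $(Z_\rho)$ satisfies $(C_K)$ for every*

$$K>1+\frac{m-1}{\rho}.$$

*Proof.* Suppose $(C_K)$ fails at $x,\varepsilon$. Apply Lemma 3.3 with $a=\varepsilon\mathbf 1$ and $b=K\varepsilon\mathbf 1$, and put $\lambda_i:=\max\{\mu_i,\mu_{\max}/\rho\}$. Then $\lambda\ge\mu$ and $\lambda_{\max}\le\rho\lambda_{\min}$. We have $\lambda_i=\mu_i$ at an index where $\mu$ is largest, and $\lambda_i\le\mu_i+1/\rho$ at the others. Therefore $K\le\sum\lambda_i\le1+(m-1)/\rho$. ∎

Passing from the constant back to dilations is harder. Condition $(C_K)$ gives every summand the same tolerance, whereas a dilation needs different tolerances. The following lemma overcomes this. It passes to a minimal face, as in facial reduction [3]. It then moves the base point so that all the relevant level sets meet their faces, and cancels summands in the spirit of Rådström [12].

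**Lemma 3.5** *Consider a closed convex family with $0\in D$ and $g_i(0)=0$ for all $i$. Let $L:=\operatorname{span}D$ and $k_i:=(g_i+\iota_L)^*$. Assume that either*

*(a) $(C_K)$ holds for every $K>1$, or*

*(b) (Z) holds and $\dim L\le1$.*

*Then for all $\lambda\in\mathbb R^m_{++}$ and $p_1,\dots,p_m\in X^*$,*

$$H^0_\lambda(p_1+\dots+p_m)\le\sum_i\lambda_ik_i(p_i). \tag{4}$$

*Proof.* In both cases $h=f^*$; in case (a) this follows from Theorem 3.1. Write $H:=H^0_\lambda$ and

$$E:=\operatorname{dom}h=\sum_i\operatorname{dom}h_i=\operatorname{dom}H.$$

We have $0\le k_i\le h_i=h_i^0$. Since $D\subseteq L$,

$$f^*\Big(\sum_iq_i\Big)\le\sum_ik_i(q_i)\qquad\text{for all }q_1,\dots,q_m\in X^*. \tag{5}$$

It follows that $E=\sum_i\operatorname{dom}k_i$. We may assume that $p_i\in\operatorname{dom}k_i$ for all $i$, so that $p:=\sum p_i\in E$.

*Step 1: the minimal face.* Let $\Gamma:=\mathbb R_+(E-p)$, a convex cone, and let $W:=\Gamma\cap(-\Gamma)$, a linear subspace. Put $P_i:=p_i+W$. We claim that

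$$q_i\in\operatorname{dom}k_i\ \text{ for all }i\ \text{ and }\ \sum_iq_i\in p+W\quad\Longrightarrow\quad q_i\in P_i\ \text{ for all }i. \tag{6}$$

Indeed, $q_i+\sum_{j\ne i}p_j\in E$, so $q_i-p_i\in\Gamma$ for every $i$. Hence also

$$-(q_i-p_i)=\sum_{j\ne i}(q_j-p_j)-\Big(\sum_jq_j-p\Big)\in\Gamma+W=\Gamma,$$

which proves (6).

*Step 2: an algebraic subgradient.* The function $v\mapsto H(p+v)$ on $W$ is convex and nonnegative, and it is finite near $0$ on every line through $0$. Its directional derivative at $0$ is thus a finite sublinear function on $W$. Take a linear minorant of this derivative and extend it linearly to $X^*$. We obtain a linear functional $\ell$, not necessarily continuous, with

$$H(q)\ge H(p)+\ell(q-p)\qquad\text{for all }q\in p+W. \tag{7}$$

Set $\beta_i:=\sup_{q\in P_i}\big(\ell(q)-\lambda_ih_i(q)\big)$. Since $p\in\sum\operatorname{dom}h_i$, (6) shows that each $P_i$ meets $\operatorname{dom}h_i$. Thus $\beta_i>-\infty$.

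For $q_i\in P_i$, (7) gives $\sum\lambda_ih_i(q_i)\ge H(p)+\ell(\sum q_i-p)$. Hence every $\beta_i$ is finite and

$$\sum_i\beta_i\le\ell(p)-H(p).$$

So (4) follows by summation once we know that

$$\ell(p_j)-\lambda_jk_j(p_j)\le\beta_j\qquad\text{for every }j. \tag{8}$$

*Step 3: case (b).* The functions $f^*$ and $k_i$ are constant on cosets of $L^\perp$. In particular $L^\perp\subseteq W$. As $L^\perp$ has codimension at most one, either $W=L^\perp$ or $W=X^*$.

Suppose $W=L^\perp$, and let $\eta>0$. By (Z) and (5) there is a decomposition $p=\sum r_i$ with $\sum h_i(r_i)\le\sum k_i(p_i)+\eta$. By (6), $h_i(r_i)\ge k_i(r_i)=k_i(p_i)$ for each $i$. Thus $h_i(r_i)\le k_i(p_i)+\eta$ for each $i$. Multiplying by $\lambda_i$, adding, and letting $\eta\downarrow0$ gives (4).

Suppose $W=X^*$. Since $H\le\lambda_{\max}f^*$, the function $H$ is bounded above on $p+L^\perp$. By (7), $\ell$ vanishes on $L^\perp$, so $\ell=\langle u,\cdot\rangle$ for some $u\in L$. By (1),

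$$\beta_j=\lambda_jg_j(u/\lambda_j)\ge\langle u,p_j\rangle-\lambda_jk_j(p_j),$$

which is (8).

For the rest of the proof assume (a), and fix $j$ and $\eta>0$.

*Step 4: moving the base point.* Choose $x'\in D$ with $f(x')+f^*(p)-\langle x',p\rangle<\eta$. Since $f(\theta x')\le\theta f(x')$ for $\theta\in\,]0,1[$, the same strict inequality holds at $x:=\theta x'\in D$ for some such $\theta$ close to $1$. By (Z), this says that $h^x(p)<\eta$. So $p=\sum r_i$ with $h_i^x(r_i)<\eta$, and $r_i\in P_i$ by (6).

Let $\ell':=\ell-\lambda_j\langle x,\cdot\rangle$. For $s\ge\eta$ define

$$\sigma_i(s):=\sup\{\ell'(q)\mid q\in P_i,\ h_i^x(q)\le s\}.$$

The point $r_i$ is admissible, so $\sigma_i(s)>-\infty$. Every admissible $q$ satisfies

$$\max\{0,\ \langle x',q\rangle-g_i(x')\}\le h_i(q)\le\theta\langle x',q\rangle+s-g_i(x).$$

Because $0<\theta<1$, this bounds $\langle x',q\rangle$ above and below, independently of $q$. Hence $\langle x,q\rangle$ and $h_i(q)$ are bounded as well. Since $\ell(q)\le\beta_i+\lambda_ih_i(q)$, we get $\sigma_i(s)<+\infty$.

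As $P_i$ is affine and $h_i^x$ is convex, $\sigma_i$ is concave. It is therefore continuous on $]\eta,\infty[$.

*Step 5: a point of the closure.* Put $k_i^x:=k_i+g_i(x)-\langle x,\cdot\rangle$. Since $x\in L$, we have $0\le k_i^x\le h_i^x$. Let

$$s:=k_j^x(p_j)+2\eta>\eta .$$

Take $q_j:=p_j$. For $i\ne j$ take any $q_i\in P_i$ with $h_i^x(q_i)\le s$. We claim that $q:=\sum q_i$ lies in $\overline{S_s(x)}$.

By Fact 2.2, for every $u\in X$,

$$\sup\langle u,S_s(x)\rangle=\sum_i\inf_{\tau>0}\frac{g_i(x+\tau u)-g_i(x)+s}{\tau}.$$

If this is finite, then $x+\tau u\in D$ for small $\tau>0$, so $u\in L$. For $u\in L$, the inequality $k_i^x(q_i)\le s$ gives

$$\tau\langle u,q_i\rangle\le g_i(x+\tau u)-g_i(x)+s\qquad\text{for all }\tau>0.$$

Hence $\langle u,q\rangle\le\sup\langle u,S_s(x)\rangle$ for every $u\in X$. The claim follows by separation, since $S_s(x)$ is convex.

*Step 6: cancellation.* Let $K>1$. By $(C_K)$ and (2), $q=\sum q_i'$ with $h_i^x(q_i')\le Ks$. Since $q\in p+W$, (6) gives $q_i'\in P_i$. Applying $\ell'$ yields

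$$\ell'(p_j)+\sum_{i\ne j}\ell'(q_i)\le\sum_i\sigma_i(Ks).$$

Take the supremum over the $q_i$ with $i\neq j$, let $K\downarrow1$, and cancel the finite numbers $\sigma_i(s)$ for $i\ne j$. This leaves $\ell'(p_j)\le\sigma_j(s)$.

For $r\in P_j$, the definition of $\beta_j$ gives $\ell'(r)\le\beta_j+\lambda_j\big(h_j^x(r)-g_j(x)\big)$. Consequently

$$\ell(p_j)-\lambda_j\langle x,p_j\rangle\le\sigma_j(s)\le\beta_j+\lambda_j\big(s-g_j(x)\big)=\beta_j+\lambda_j\big(k_j(p_j)-\langle x,p_j\rangle+2\eta\big).$$

The terms containing $x$ cancel. Since $\ell$ and $\beta_j$ do not depend on $\eta$, letting $\eta\downarrow0$ proves (8). ∎

We can now describe the families whose constant is arbitrarily close to $1$. We use the following relative continuity assumption.

> **(R)** The restriction of $f$ to the affine hull of $D$ is bounded above on a neighbourhood of some point of $D$.

For closed convex families, (R) holds whenever $D$ is finite-dimensional. It also holds when $X$ is a Banach space and $D$ has an interior point relative to its closed affine hull. It is not a constraint qualification, since finite-dimensional problems with a duality gap satisfy it.

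**Theorem 3.6** *For a closed convex family consider the following statements.*

*(i) $(C_K)$ holds for every $K>1$.*

*(ii) $(Z_\infty)$ holds: every dilated family satisfies (Z).*

*(iii) $\overline{S_a(x)}\subseteq S_b(x)$ whenever $x\in D$ and $0<a_i<b_i$ for all $i$.*

*Then (ii) $\Leftrightarrow$ (iii) $\Rightarrow$ (i). Under (R), all three are equivalent. If $\dim D\le1$, they are also equivalent to (Z).*

*Proof.* (ii)⇒(iii): If the inclusion fails, apply Lemma 3.3 with $\lambda=\mu+\tau\mathbf 1$ and let $\tau\downarrow0$. This gives $\mu\cdot b\le\mu\cdot a$, which is impossible.

(iii)⇒(ii): Let $p_\alpha\to p$ be a net with $H_\lambda^x(p_\alpha)<r$, where $r\in\mathbb R$. By (2) there are $c^\alpha\in\mathbb R^m_+$ with $\lambda\cdot c^\alpha<r$ and $p_\alpha\in S_{c^\alpha}(x)$. Passing to a subnet, we may assume that $c^\alpha\to c$, where $\lambda\cdot c\le r$. For every $\eta>0$,

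$$p\in\overline{S_{c+\eta\mathbf 1}(x)}\subseteq S_{c+2\eta\mathbf 1}(x).$$

Thus $H_\lambda^x(p)\le r+2\eta\sum\lambda_i$, and so $H_\lambda^x(p)\le r$. This proves lower semicontinuity.

(iii)⇒(i): Take $a=\varepsilon\mathbf 1$ and $b=K\varepsilon\mathbf 1$.

(i)⇒(ii) under (R): Fix a centre of dilation in $D$ and $\lambda\in\mathbb R^m_{++}$. After translating and subtracting constants, we may assume that the centre is $0$ and that $g_i(0)=0$. Write $G:=G^0_\lambda$ and use the notation of Lemma 3.5. If $G(u)<\infty$, then $u/\lambda_{\max}\in D$ by convexity. Hence $\operatorname{dom}G\subseteq L$.

Let $x_0$ be the point in (R). Every $g_i$ has a continuous affine minorant, so every $g_i|_L$ is bounded above near $x_0$. It is therefore continuous on the interior of $D$ relative to $L$, which contains $\theta x_0$ for $0<\theta\le1$. So the functions $u\mapsto\lambda_ig_i(u/\lambda_i)$ on $L$ are all finite and continuous at $\lambda_{\min}x_0$.

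Let $p\in\operatorname{dom}G^*$. Fact 2.3, applied in $L$, gives $w_i\in L^*$ with

$$\sum_iw_i=p|_L,\qquad G^*(p)=\sum_i\lambda_i(g_i|_L)^*(w_i).$$

Extend $w_1,\dots,w_{m-1}$ to $p_1,\dots,p_{m-1}\in X^*$ and put $p_m:=p-\sum_{i<m}p_i$. By Lemma 3.5(a),

$$G^*(p)=\sum_i\lambda_ik_i(p_i)\ge H^0_\lambda(p).$$

Since always $G^*\le H^0_\lambda$, the two functions are equal. This proves (ii).

Finally, let $\dim D\le1$. Then (R) holds, and the same argument with Lemma 3.5(b) shows that (Z) implies (ii). The converse is the case $\lambda=\mathbf 1$. ∎

We turn to sharpness. Each example below is a plain family on a Hilbert space. We specify proper lower semicontinuous convex functions $h_i$ with $\inf h_i=0$, and put $f_i:=h_i^*$. Then $f_i^*=h_i$, $f_i(0)=0$, $f=h^*$ and $\partial_\varepsilon f_i(0)=\{h_i\le\varepsilon\}$.

**Example 3.7** Let $m\ge2$ and $X=\mathbb R^2$. Let $\varphi(s,t)=s^2/t$ for $t>0$, $\varphi(0,0)=0$, and $\varphi=+\infty$ elsewhere. Put

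$$h_1(s,t)=|s|+\varphi(s,t),\qquad h_2(s,t)=|s|,\qquad h_i=\iota_{\{0\}}\quad(i\ge3).$$

Then $\dim D=1$ and the closed epigraph condition holds, but $(C_1)$ fails.

*Proof.* We have $h(s,t)=|s|$, and the infimum is attained by giving the whole vector to $h_2$. Thus $\sum\operatorname{epi}h_i=\operatorname{epi}h$ is closed, and $D=[-1,1]\times\{0\}$. The first coordinates of the points of $\{h_1\le\varepsilon\}$ fill exactly $]-\varepsilon,\varepsilon[$. Hence $S_\varepsilon(0)=\,]-2\varepsilon,2\varepsilon[\,\times\mathbb R$, which is not closed. ∎

**Example 3.8** Let $m\ge2$, $1\le\rho<\infty$, $\kappa:=1+(m-1)/\rho$ and $X=\mathbb R^3$. Consider the closed convex cone

$$Q:=\{(s,t,u)\mid s\ge0,\ t\ge0,\ u\le\sqrt{st}\}.$$

Let $\chi$ be either the zero function or $\exp$, and write $u_\pm=\max\{\pm u,0\}$. Put

$$h_i=\rho\,u_++\iota_Q\quad(i<m),\qquad h_m=u_++\chi(t)+\iota_{\{s=0\}}.$$

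Then $\dim D=2$ and $(Z_\rho)$ holds. If $\chi=\exp$, then $(C_K)$ fails for every $K\le\kappa$. If $\chi=0$, the closed epigraph condition holds and $(C_K)$ fails for every $K<\kappa$.

*Proof.* Subadditivity gives $h\ge u_++\iota_{\{s\ge0\}}$. For equality, give $(s,T,0)$ to $h_1$ and $(0,t-T,u)$ to $h_m$, and let $T\to\infty$. When $\chi=0$ the infimum is attained at $T=0$, so the closed epigraph condition holds.

Conjugation gives $f=\iota_D$ with $D=\,]-\infty,0]\times\{0\}\times[0,1]$. For $i<m$ the function $h_i$ is sublinear, so $f_i$ is an indicator function. It follows that every $f_i$ vanishes on $D$.

Let $x=(-\alpha,0,\beta)\in D$ and $\lambda_{\max}\le\rho\lambda_{\min}$. On their domains,

$$h_i^x=\alpha s+(\rho-\beta)u_++\beta u_-\quad(i<m),\qquad h_m^x=(1-\beta)u_++\beta u_-+\chi(t).$$

Put $\lambda':=\min_{i<m}\lambda_i$, and consider the lower semicontinuous sublinear function

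$$\Theta:=\lambda'\alpha s+\lambda_m(1-\beta)u_++\lambda_{\min}\beta u_-+\iota_{\{s\ge0\}}.$$

Since $\lambda_m(1-\beta)\le\lambda_i\rho(1-\beta)\le\lambda_i(\rho-\beta)$, every $\lambda_ih_i^x$ majorizes $\Theta$. Thus $H_\lambda^x\ge\Theta$.

For the reverse inequality, split $(s,t,u)$ with $s\ge0$ as follows, adding the pieces if indices coincide. Give $(s,T,0)$ to an index $i<m$ with $\lambda_i=\lambda'$. Give $(0,t-T,u_+)$ to the index $m$, and give $(0,0,-u_-)$ to an index with $\lambda_i=\lambda_{\min}$. For $T\geq0$ the total cost is $\Theta(s,t,u)+\lambda_m\chi(t-T)$. Letting $T\to\infty$ gives $H^x_\lambda=\Theta$. This proves $(Z_\rho)$.

For $n\in\mathbb N$ put $t_n:=-(m-1)n$ and

$$q_i=(1/n,\ n,\ 1/\rho)\quad(i<m),\qquad q_m=(0,\ t_n,\ 1-\chi(t_n)).$$

Then $h_i(q_i)=1$ for all $i$, and $\sum q_i\to(0,0,\kappa)$. So $(0,0,\kappa)\in\overline{S_1(0)}$.

Now suppose that $(0,0,\kappa)=\sum(s_i,\tau_i,u_i)$ with $(s_i,\tau_i,u_i)\in\operatorname{dom}h_i$. All $s_i$ vanish, so $u_i\le0$ for $i<m$. Hence $u_m\ge\kappa$ and $h_m(0,\tau_m,u_m)\ge\kappa+\chi(\tau_m)$. Both assertions about $(C_K)$ follow. ∎

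In particular, this family satisfies (Z) but, by Theorem 3.6, not $(Z_\infty)$. The next example shows that (R) cannot be omitted from that theorem.

**Example 3.9** Let $X=\mathbb R\times\mathbb R\times\ell^2$, and consider the closed convex set

$$B:=\Big\{(s,u,v)\ \Big|\ u\ge0,\ \ 2u+\sum_{k\geq1}\frac{v_k}{k}\le1,\ \ |v_k|\le k^2s\text{ for all }k\geq1\Big\}.$$

Put $h_1=h_2=u+\iota_B$. Then $(C_1)$ holds but $(Z_2)$ fails.

*Proof.* Since $f_1=f_2$, the set $S_\varepsilon(x)=2\,\partial_\varepsilon f_1(x)$ is closed.

Let $\lambda=(2,1)$. On $B$ we have $s\ge0$, and $s=0$ forces $v=0$ and $u\le\frac12$. So the only decomposition of $(0,1,0)$ into two points of $B$ uses $(0,\frac12,0)$ twice. Thus $H^0_\lambda(0,1,0)=\frac32$.

With $e_k$ the unit vectors of $\ell^2$, the points $(1/k,0,ke_k)$ and $(1/k,1,-ke_k)$ lie in $B$. Hence $H_\lambda^0(2/k,1,0)\le1$ for every $k$, and $H^0_\lambda$ is not lower semicontinuous. ∎

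We can now list all admissible constants in [2, Theorem 3.2]. Every infinite dimension is denoted by $\infty$.

**Theorem 3.10** *Let $m\ge2$, $n:=\dim X$ and $0\le d\le n$. Let $\mathcal K$ be the set of $K\ge1$ such that $(C_K)$ holds for every plain closed convex family of $m$ functions on $X$ with $\dim D=d$ that satisfies (Z). Define $\mathcal K'$ in the same way, with the closed epigraph condition in place of (Z). Then:*

| Dimensions | $\mathcal K$ | $\mathcal K'$ |
|---|---|---|
| $d=0$, or $d=n<\infty$ | $[1,\infty[$ | $[1,\infty[$ |
| $d=1<n$ | $]1,\infty[$ | $]1,\infty[$ |
| $2\le d<n$, or $d=n=\infty$ | $]m,\infty[$ | $[m,\infty[$ |

*Proof.* By Fact 2.4, $\mathcal K\subseteq\mathcal K'$. We first show that the listed constants work.

If $D=\{x\}$, then (Z) gives $h^x=0$, so $S_\varepsilon(x)=X^*$. If $d=n<\infty$, the $f_i$ are continuous at an interior point of $D$, and Fact 2.3 gives $(C_1)$. The second row follows from Theorem 3.6. Every $K>m$ works by Theorem 3.1.

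Under the closed epigraph condition $K=m$ also works, as already seen in the proof of [2, Corollary 3.8]. Indeed, $p\in\overline{S_\varepsilon(x)}$ gives $h^x(p)\le m\varepsilon$, and attainment gives $p\in S_{m\varepsilon}(x)$.

To exclude the other constants, we transfer Example 3.7 (with $k=2$) and Example 3.8 (with $k=3$ and $\rho=1$) from $\mathbb R^k$ to $X$. Finite-dimensional subspaces are topologically complemented, so we may write $X=\mathbb R^k\times X'$. Choose a closed subspace $U\subseteq X'$ of dimension $d-k+1$, taking $U=X'$ if $d=\infty$. Put

$$\tilde f_i(y,v):=f_i(y)+\iota_U(v).$$

The new feasible set has dimension $d$, and

$$\tilde f_i^*(p,p')=f_i^*(p)+\iota_{U^\perp}(p'),\qquad\partial_\varepsilon\tilde f_i(0,0)=\partial_\varepsilon f_i(0)\times U^\perp.$$

So (Z), the closed epigraph condition and the failure of $(C_K)$ at the origin are all preserved. ∎

## 4 Further consequences of our main results

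We first answer Questions 1 and 2 of [2, Section 5]. Question 2 is worded as asking whether (Z) is strictly more restrictive than $(C_1)$. Since $(C_1)$ implies (Z), the point at issue is whether this implication is strict.

**Corollary 4.1** *Let $m\ge2$ and $\dim X\ge2$. For plain closed convex families on $X$, the closed epigraph condition does not imply the Bertsekas constraint qualification, and the latter is strictly stronger than (Z). If $\dim X\ge3$, the closed epigraph condition does not imply $(C_K)$ for any $K<m$.*

*Proof.* Apply Theorem 3.10 with $d=1$ and, for the last assertion, with $d=2$. ∎

The next corollary answers Question 3.

**Corollary 4.2** *Let $A:X\to Y$ be a continuous linear map between separated locally convex spaces. Let $\varphi$ on $X$ and $\psi$ on $Y$ be proper, lower semicontinuous and convex, with $D=\operatorname{dom}\varphi\cap A^{-1}(\operatorname{dom}\psi)\ne\varnothing$. Then*

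$$(\varphi+\psi\circ A)^*(p)=\inf_{y^*\in Y^*}\{\varphi^*(p-A^*y^*)+\psi^*(y^*)\}\qquad\text{for all }p\in X^*$$

*if and only if, for some $K>0$,*

$$\overline{\partial_\varepsilon\varphi(x)+A^*\partial_\varepsilon\psi(Ax)}\subseteq\partial_{K\varepsilon}\varphi(x)+A^*\partial_{K\varepsilon}\psi(Ax)\qquad\text{for all }x\in D,\ \varepsilon>0.$$

*In that case every $K>2$ works, while $K=2$ may fail.*

*Proof.* Apply Theorem 3.1 with $m=2$, $A_1=\mathrm{Id}$ and $A_2=A$. For the last assertion use Example 3.8 with $m=2$, $\rho=1$ and $\chi=\exp$. ∎

Finally, we strengthen Bertsekas' theorem for lower semicontinuous functions [1, Proposition 4.1]. Its hypothesis is weakened, its conclusion is enlarged, and the implication becomes an equivalence.

**Corollary 4.3** *Let $f_i$ be proper, lower semicontinuous and convex on $\mathbb R^{n_i}$. Let $M$ be a linear subspace of $\prod_i\mathbb R^{n_i}$ with $D:=M\cap\prod_i\operatorname{dom}f_i\ne\varnothing$. Put $T_\varepsilon(x):=M^\perp+\prod_i\partial_\varepsilon f_i(x_i)$. The following are equivalent.*

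*(i) $\overline{T_\varepsilon(x)}\subseteq T_\delta(x)$ whenever $x\in D$ and $0<\varepsilon<\delta$.*

*(ii) For all $z\in D$, $\lambda\in\mathbb R^m_{++}$ and $c\in\prod_i\mathbb R^{n_i}$,*

$$\inf_{u\in M}\sum_i\big(\lambda_if_i(z_i+u_i/\lambda_i)-\langle u_i,c_i\rangle\big)=\sup_{y\in c+M^\perp}\sum_i\lambda_i\big(\langle z_i,y_i\rangle-f_i^*(y_i)\big).$$

*Proof.* Take $X=M$, with the coordinate maps as the $A_i$. Restriction of linear functionals to $M$ is a continuous open surjection $\pi$ with kernel $M^\perp$. Hence $T_\varepsilon(x)=\pi^{-1}(S_\varepsilon(x))$ and $\overline{T_\varepsilon(x)}=\pi^{-1}\big(\overline{S_\varepsilon(x)}\big)$.

So (i) says that $(C_K)$ holds for every $K>1$. After subtracting $\sum\lambda_if_i(z_i)$ from both sides, (ii) is $(Z_\infty)$. Assumption (R) holds because $M$ is finite-dimensional, and Theorem 3.6 applies. ∎

Bertsekas assumes that every $T_\varepsilon(x)$ is closed, and obtains the case $\lambda=\mathbf 1$, $c=0$ of (ii).

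## 5 Conclusion

The optimal threshold for the constant in the Borwein–Burachik–Yao theorem is $m$. It is needed already in $\mathbb R^3$, where $K=m$ itself can fail. Stability of the zero gap under dilations of ratio at most $\rho$ lowers the threshold to exactly $1+(m-1)/\rho$. Under (R), the threshold $1$ characterizes stability under all dilations. Two questions remain.

1. Example 3.7 and Theorem 3.6 show that $(Z_\infty)$ does not imply $(C_1)$. Which attainment property must be added to $(Z_\infty)$ to characterize $(C_1)$ in finite dimensions?
2. How far can (R) be weakened in Theorem 3.6, given the obstruction in Example 3.9?
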